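\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathcal{T}_{\mathrm{rec}}}
\newcommand{\Te}{\mathcal{T}_{\mathrm{esc}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Superpolynomial Speedup from Breaking Reversibility\\ in Global Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-reversible variants of Langevin dynamics (LD) are known to improve the prefactor of exit times and to give square-root gains near a local minimum. We show that the gain in the time to reach a global minimum can be superpolynomial, even when LD is annealed. The objective is the penalized least-squares loss of tensor PCA of odd order $k$ in dimension $d$. If the penalty has stiff directions, then both the underdamped Langevin dynamics (ULD) and the Langevin dynamics with an anti-symmetric drift (NLD), started in those directions, reach the global minimum in polynomially many steps. They do so with constant parameters, without averaging or restarts, and for every signal-to-noise ratio $\lambda\gg d^{k/4}$, the conjectured threshold for efficient algorithms. Run in phase space from a hot Gaussian momentum, NLD does the same with an isotropic penalty or with none, from any initial position in a large ball. In contrast, for $\lambda\le d^{(k-1)/2-\varepsilon}$ and a penalty above the noise level, LD needs $\exp(d^{\chi})$ steps on the same objectives. This holds for all data-independent initial points and all schedules of stable stepsizes and temperatures within polynomial bounds. One can take any $\chi<1/2$ near the threshold, and any $\chi<1$ for suitable parameters.
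\end{abstract}

\section{Introduction}

We study the number of gradient evaluations needed to solve
\[
\min_{x\in\R^d}F(x)
\]
when $d$ is large and $F$ is a non-convex function built from random data. The basic stochastic method for this problem is the \emph{Langevin dynamics} (LD),
\begin{equation}\label{eq:LD}
X_{n+1}=X_n-\eta_n\nabla F(X_n)+\sqrt{2\eta_n/\beta_n}\,\xi_n ,
\end{equation}
with independent standard Gaussian vectors $\xi_n$. For a constant stepsize $\eta$ and inverse temperature $\beta$, it discretizes a diffusion that is reversible for the Gibbs measure, whose density is proportional to $e^{-\beta F}$. Letting $\beta_n$ vary gives simulated annealing.

Two classical modifications of this diffusion keep the Gibbs measure and give up reversibility. The first adds a velocity and a friction $\gamma>0$. In the discretization of \cite{CCBJ18} it becomes the \emph{underdamped Langevin dynamics} (ULD): $X_n=X(n\eta)$, where for $n\eta<t\le(n+1)\eta$,
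\begin{equation}\label{eq:ULD}
dV=-\gamma V\,dt-\nabla F(X(n\eta))\,dt+\sqrt{2\gamma/\beta}\,dB_t,\qquad dX=V\,dt .
\end{equation}
The second adds an anti-symmetric matrix $J$ to the drift \cite{HHS93}. Its Euler scheme is the \emph{non-reversible Langevin dynamics} (NLD),
\begin{equation}\label{eq:NLD}
X_{n+1}=X_n-\eta(I+J)\nabla F(X_n)+\sqrt{2\eta/\beta}\,\xi_n .
\end{equation}

Gao, G\"urb\"uzbalaban and Zhu \cite{GGZ18} asked how much ULD and NLD gain over LD in global optimization. They showed that both improve the recurrence time near a local minimum, ULD by a square-root factor in the smallest Hessian eigenvalue, and that both can shorten the exit time from a well. The second gain is confined to the prefactor, since the exponential factor in the Eyring--Kramers law is the same for all three diffusions \cite{LMS19,LRS25}. Other results point the same way. Lifts reduce mixing and relaxation times at most to their square roots \cite{CLP99,EL24}. Kinetic annealing has the same critical cooling rate as overdamped annealing \cite{JM22}. A mean-field computation for a spiked matrix-tensor model found that momentum does not move the algorithmic threshold \cite{SU21}.

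This leaves open whether breaking reversibility can change \emph{which} problems are solved in polynomial time. At a fixed low temperature, momentum can easily carry a particle over a bump that stops LD, but LD would also cross the bump if it were heated. The competitor should therefore be LD with an arbitrary temperature schedule.

We answer the question on a standard benchmark, tensor PCA \cite{RM14}. One observes
\[
T=v^{\otimes k}+W,\qquad W=G/\lambda ,
\]
where $v$ is uniform on the unit sphere and $G$ is an independent $k$-tensor with i.i.d.\ standard Gaussian entries. Spectral methods recover $v$ for $\lambda$ above $d^{k/4}$, and this exponent is conjectured to be optimal for polynomial-time algorithms; see \cite{KWB19}. Langevin dynamics on the sphere succeeds above the larger threshold $d^{(k-1)/2}$ \cite{BGJ20}. Our objective is the penalized least-squares loss
\begin{equation}\label{eq:F}
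F(x)=F_0(x)+\frac12\ip{x}{Hx},\qquad
F_0(x)=\frac{\|T-x^{\otimes k}\|^2-\|T\|^2}{2k}+\frac{\kappa}{k}\|x\|^k+\frac{\mu}{2}\|x\|^2 .
\end{equation}
Here $\|x\|^k$ is the nuclear norm of $x^{\otimes k}$, and the natural size of $\kappa$ is a constant multiple of the noise level $\sigma:=\sqrt d/\lambda$. The matrix $H$ is either zero or a stiff ridge penalty on $o(d)$ coordinates. If $\mu>0$, the origin is a spurious non-degenerate local minimum.

\textbf{Contributions.} For odd $k\ge3$ we prove the following.
\begin{itemize}
\item With a stiff $H$, ULD and NLD reach the global minimum of $F$ in polynomially many steps whenever $\lambda/d^{k/4}\to\infty$ (Theorems~\ref{thm:U} and~\ref{thm:N}). Their parameters are constant in time and do not depend on the realization of the data.
\item With $H=0$, the same holds for NLD in phase space (Theorem~\ref{thm:P}). The initial momentum is an isotropic Gaussian. The initial position is arbitrary in a ball and may be a spurious local minimum. The unpenalized loss is included.
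\item For either choice of $H$, annealed LD needs stretched-exponential time when $\lambda\le d^{(k-1)/2-\varepsilon}$, $\kappa$ is a large enough multiple of $\sigma$, and $\mu$ is inverse polynomial (Theorem~\ref{thm:LD}).
\end{itemize}
To our knowledge, the resulting Corollary~\ref{cor:sep} is the first superpolynomial separation between these non-reversible algorithms and annealed LD.

The speedup is a transient effect, which is why exit times and relaxation times do not detect it. A non-reversible dynamics can lose energy by oscillating. While it oscillates, it evaluates the gradient at many nearly orthogonal points, and its slow component adds up the results. The noise in this sum largely cancels, whereas the signal does not, because $k-1$ is even. When the oscillation has died out, the slow component is left in the basin of the global minimum. LD can only produce such a sweep through thermal noise, which heats the slow component as well.

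\textbf{Other related work.} The vector accumulated by the oscillation is a variant of the partial trace estimator of \cite{HSSS16}. The idea of obtaining it from a smoothed gradient is due to \cite{ADGM17}; see also \cite{BCR20}. Smoothing by a decaying oscillation is familiar in extremum-seeking control \cite{TNMA09}. The closest positive results are \cite{WDL26,DS26}. They reach the threshold $d^{k/4}$ by computing a time average of high-temperature Langevin dynamics and, for odd $k$, starting a second algorithm from it. The time that this takes is studied in \cite{Opt27}. In our theorems the iterate itself reaches the minimum, under a time-homogeneous Gibbs-preserving dynamics. The phase-space dynamics of Theorem~\ref{thm:P} combines the dynamics of \cite{LZT22} with an anti-symmetric term in the momentum equation, as in \cite{DNP17}.

On the negative side, \cite{BGJ20} prove a stretched-exponential lower bound for spherical Langevin dynamics at a fixed temperature, started from the Gibbs measure of the noise. Our lower bound concerns the penalized loss, and it covers cold starts and varying temperatures. The paper \cite{OHK26} separates annealed from fixed-temperature dynamics on block-separable functions. Finally, the auxiliary flow in Section~\ref{sec:flow} is a leave-one-out construction in the spirit of \cite{CCFM19}.

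\textbf{Notations.} The norm $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the operator norm of a linear map. For a symmetric $(k-1)$-tensor $A$, the vector $T[A]$ is defined by $\ip{T[A]}{x}=\ip{T}{\mathrm{Sym}(x\otimes A)}$, and $T[x]:=T[x^{\otimes(k-1)}]$. The same notation is used for $W$. Thus
\[
\nabla F_0(x)=g(\|x\|)x-T[x],\qquad T[x]=\ip{v}{x}^{k-1}v+W[x],\qquad g(r):=\mu+\kappa r^{k-2}+r^{2k-2}.
\]
Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ over the data, the random parameters and the Gaussian noise. Positive constants $c,C$ depend only on $k$ and may change from line to line.

\section{Main results}\label{sec:main}

We first describe the matrices used below. Let $E$ be the span of the first $2p$ coordinate vectors, split into the planes $E_j=\mathrm{span}(e_{2j-1},e_{2j})$. Let $Q$ be the orthogonal projection onto $E$, and $P=I-Q$. Draw frequencies $a_1,\dots,a_p$ independently and uniformly from $[1,2]$, independently of the data. The matrices $D$ and $S$ vanish on $E^\perp$ and act on $E_j$ as
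\[
D=a_j\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad S=a_j\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
Negative powers of $D$ are taken on $E$ and are zero on $E^\perp$.

\begin{assumption}\label{ass}
Throughout this section the following conditions hold.
\begin{itemize}
\item[$(i)$] The order $k\ge3$ is odd and fixed. We fix $\ell\ge50k^2$ and set $h=d^{\ell}$.
\item[$(ii)$] $p\to\infty$ and $2p\le d$.
\item[$(iii)$] $0\le\mu\le h^{-2k}$, $\kappa\ge0$, and $\kappa+\sigma=o(m_*^{k-2})$, where $m_*:=\min\{1,\lambda d^{-k/2}p^{(k-1)/4}\}$.
\end{itemize}
\end{assumption}

The requirement $\sigma=o(m_*^{k-2})$ is equivalent to
\begin{equation}\label{eq:threshold}
\lambda\big/\big(d^{(k-1)/2}p^{-(k-2)/4}\big)\to\infty ,
\end{equation}
and it implies $m_*\sqrt d\to\infty$. As $p$ grows, the threshold in \eqref{eq:threshold} moves from $d^{(k-1)/2}$ down to $d^{k/4}$. If $\lambda/d^{k/4}\to\infty$ and $\kappa=O(\sigma)$, then the last condition in $(iii)$ holds for $p=\lfloor d/2\rfloor$ and also for some $p=o(d)$.

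\begin{lemma}[The global minimum]\label{lem:land}
Let $H=0$, or let $H=hD^2$ and $p=o(d)$. W.h.p., $F$ has a unique global minimizer $x_*$, and
\[
\|x_*-v\|=o(1),\qquad F(x_*)=-\frac1{2k}+o(1).
\]
Moreover, for some $r_0\in(0,1)$ and $c_0>0$ depending only on $k$, we have $\nabla^2F\succeq I/2$ on the ball $B(v,r_0)$ and $F\ge F(x_*)+c_0$ outside it.
\end{lemma}

When $H=0$, the direction of $x_*$ is the maximum likelihood estimator of $v$. The next lemma is the source of the acceleration. A random direction has correlation of order $d^{-1/2}$ with $v$, while the gradient integrated along a damped oscillation has correlation at least of order $m_*$.

\begin{lemma}[The integrated gradient]\label{lem:key}
Let $x_0\in E$ be a unit vector independent of the data. Let $\alpha_j$ be the length of its projection on $E_j$, and assume that $\sum_j\alpha_j^4\le C/p$ w.h.p. For $\omega\ge d^{2k}$, let $Y(\tau)$ be one of the paths
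\begin{equation}\label{eq:paths}
e^{-\tau/2}\cos(\omega\tau D)x_0,\qquad e^{-\tau D^2}e^{-\omega\tau S}x_0,\qquad e^{-\tau}e^{-\omega\tau S}x_0 .
\end{equation}
Let $\Pi=I$, or let $\Pi=P$ and $p=o(d)$. Put $\bar v=\Pi v/\|\Pi v\|$ and $b=\int_0^\infty\Pi\, T[Y(\tau)]\,d\tau$. Then w.h.p.
\[
\ip{b}{\bar v}\ge c\,d^{-(k-1)/2}\qquad\text{and}\qquad\ip{b}{\bar v}\ge c\,m_*\|b\| .
\]
\end{lemma}

We say that an algorithm \emph{settles at $x_*$ in polynomial time} if the following holds. For every fixed $\ell_1>0$ there is $\ell_2=\ell_2(k,\ell,\ell_1)$ such that, whenever $\eta\le d^{-\ell_2}$ and $\beta\ge d^{\ell_2}$, w.h.p.
\[
\|X_n-x_*\|\le d^{-\ell_1}\quad\text{for all }\ \eta^{-1}\Tr\le n\le\eta^{-1}\Te,\qquad \Tr:=h^{2k},\quad\Te:=\Tr+d^{\ell_1}.
\]
With $\eta=d^{-\ell_2}$, the number of gradient evaluations is polynomial in $d$. The exponents in this paper were chosen to keep the proofs short and are far from optimal.

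\subsection{Underdamped Langevin dynamics}

\begin{theorem}\label{thm:U}
Let $H=hD^2$ and $p=o(d)$. Run ULD with $\gamma=d^{5k}$, from $V_0=0$ and a uniformly random unit vector $X_0\in E$. Then it settles at $x_*$ in polynomial time.
\end{theorem}

The friction is a scalar. It makes the stiff directions underdamped and all other directions overdamped, so the ill-conditioning of $F$ is what creates the oscillation.

\subsection{Non-reversible Langevin dynamics}

NLD succeeds on the same objective and from the same initial point.

\begin{theorem}\label{thm:N}
Let $H=hD^2$ and $p=o(d)$. Run NLD with $J=d^{2k}SD^{-2}$ from a uniformly random unit vector $X_0\in E$. Then it settles at $x_*$ in polynomial time.
\end{theorem}

If NLD is also given a momentum variable $w$, neither the stiff penalty nor the special initial position is needed.

\begin{theorem}\label{thm:P}
Let $H=0$, let $d$ be even and $p=d/2$. Put $\varrho=d^{10}$ and $\gamma=\varrho^{2k-2}$. Run NLD on $\R^{2d}$ with the objective and the matrix
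\[
\bar F(x,w)=F(x)+\frac\gamma2\|w\|^2,\qquad J=\begin{bmatrix}0&-I\\ I&hS\end{bmatrix}.
\]
Start from an independent $w_0\sim\mathcal N(0,d\varrho^2h^2I)$ and any $X_0$ with $\|X_0\|\le d$, which may depend on the data. Then the $x$-component settles at $x_*$ in polynomial time.
\end{theorem}

The $x$-marginal of the Gibbs measure of $\bar F$ is the Gibbs measure of $F$. If $J$ is replaced by $0$, the $x$-component is exactly LD for $F$.

\section{Hitting time for reversible Langevin dynamics}\label{sec:LD}

We now allow LD to use varying stepsizes and temperatures. The schedule need not be monotone, and $\beta_n=\infty$ is allowed. We keep $h=d^\ell$ with $\ell\ge50k^2$, but do not impose Assumption~\ref{ass}$(iii)$.

\begin{theorem}\label{thm:LD}
Let $H=0$, or let $H=hD^2$ and $p=o(d)$. Fix $\varepsilon>0$ and $\chi\in(0,1)$. There are constants $K=K(k,\ell,\varepsilon)\ge1$, $c_1=c_1(k)>0$ and $c_2=c_2(k,\varepsilon,\chi)>0$ with the following property. Suppose that
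\[
\lambda\le d^{(k-1)/2-\varepsilon},\qquad h^{-2k}\le\mu\le1,\qquad
\max\big\{K\sigma,\ d^{\,\varepsilon-(1-\chi)(k-2)/2}\big\}\le\kappa\le1 .
\]
Let $1\le R\le h^{1/(16k)}$. Let $X_0$, $(\eta_n)$ and $(\beta_n)$ be independent of the data and of $(\xi_n)$, with
\[
\|X_0\|\le R,\qquad\beta_n\ge d/R^2,\qquad0<\eta_n\le c_1/(R^{2k-2}+\|H\|).
\]
Then, with probability at least $1-\exp(-d^{c_2})$, the iterates \eqref{eq:LD} satisfy
\[
|\ip{X_n}{v}|\le6\,d^{(\chi-1)/2}\big(\|X_n\|+\mu^{1/(k-2)}\big)\qquad\text{for all }n\le\exp(d^\chi).
\]
In particular, $\|X_n-v\|\ge1-o(1)$ for all these $n$.
\end{theorem}

The bound on $\eta_n$ is the usual stability condition on a ball of radius of order $R$. Since $\ell$ is arbitrary, $R$ and the highest permitted temperature can be any fixed powers of $d$. The failure probability is so small that polynomially many independent restarts do not help either.

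\begin{corollary}\label{cor:sep}
Let $k\ge3$ be odd and $\mu=h^{-2k}$. Consider either of the following regimes.
\begin{itemize}
\item[$(i)$] $\lambda/d^{k/4}\to\infty$, $\lambda\le d^{(k-1)/2-\varepsilon}$, $0<\chi<2\varepsilon/(k-2)$, and $\kappa=K\sigma$ for a large enough constant $K$.
\item[$(ii)$] $\chi\in(0,1)$ is arbitrary, $\varepsilon=(1-\chi)/10$, $\lambda=d^{(k+1)/4-\varepsilon}$, and $\kappa=d^{-2\varepsilon(k-2)}$.
\end{itemize}
Then, for a suitable $p$, each algorithm in Theorems~\ref{thm:U}, \ref{thm:N} and~\ref{thm:P} settles at $x_*$ in polynomial time. On the same objective, LD with any initial point and schedule allowed in Theorem~\ref{thm:LD} w.h.p.\ stays at distance at least $1-o(1)$ from $x_*$ for $\exp(d^\chi)$ steps.
\end{corollary}

\begin{proof}
In case $(i)$, Assumption~\ref{ass} holds by the remark after \eqref{eq:threshold}, and Theorem~\ref{thm:LD} applies with $\varepsilon-\chi(k-2)/2$ in place of $\varepsilon$. In case $(ii)$, take $p=d/2$ or $p=\lfloor d/\log d\rfloor$, so that $m_*=d^{-\varepsilon-o(1)}$. Then $\sigma=d^{\varepsilon-(k-1)/4}=o(\kappa)$ and $\kappa=o(m_*^{k-2})$. The remaining bound on $\kappa$ follows from $(2k-3)\varepsilon\le(1-\chi)(k-2)/2$.
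\end{proof}

For example, $\lambda=d^{k/4}\log d$ allows every $\chi<1/2$. The initial points allowed for LD include the one used in Theorems~\ref{thm:U} and~\ref{thm:N}.

\section{Conclusion}

Breaking reversibility can turn a global optimization problem on which annealed LD needs stretched-exponential time into one that is solved in polynomial time. For tensor PCA of odd order, this happens in the whole range between the conjectured computational threshold and the threshold of Langevin dynamics.

The results have limits. The upper bounds do not cover even $k$, their exponents are too large for practical use, and they make no claim about mixing times. The lower bound uses the penalty $\kappa\ge K\sigma$. It does not cover preconditioned or adaptive versions of LD, nor data-dependent restarts such as those of \cite{DS26}. We do not know whether ULD with scalar friction reaches the threshold $d^{k/4}$ when $H=0$.

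\appendix

\section{Proof of results in Section~\ref{sec:main}}

We work on the event of Lemma~\ref{lem:norm}. On any ball of constant radius we then have
\begin{equation}\label{eq:basic}
\|\nabla F_0(x)\|\le C\|x\|,\qquad\|\nabla^2F_0(x)\|\le\mu+C\|x\|^{k-2}.
\end{equation}
When $p=o(d)$ we also use that $\|Qv\|=o(1)$ w.h.p., since $\E\|Qv\|^2=2p/d$.

\subsection{Proof of Lemma~\ref{lem:land}}

Let $F_\infty(x)=\|x\|^{2k}/(2k)-\ip vx^k/k$. Since $k$ is odd, its only minimizer is $v$, where it has value $-1/(2k)$ and Hessian $I+(k-1)vv^T$. It depends only on $\ip vx$ and $\|x\|$, so its growth away from $v$ and the modulus of continuity of its Hessian do not depend on $d$. On the ball of radius $3$, the function $F_0-F_\infty$ and its Hessian are uniformly $o(1)$. Outside that ball $F_0\ge0$. Finally, $F\ge F_0$ and $\nabla^2F\succeq\nabla^2F_0$. Also $F=F_0=-1/(2k)+o(1)$ at the point $v$ if $H=0$, and at the point $Pv$ otherwise. All the claims follow. \qed

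\subsection{Proof of Lemma~\ref{lem:key}}

For a nonzero $n\in\mathbb Z^p$, the probability that $|\sum_jn_ja_j|<d^{-k}$ is at most $2d^{-k}$. By a union bound, w.h.p.
\begin{equation}\label{eq:NR}
\Big|\sum_jn_ja_j\Big|\ge d^{-k}\qquad\text{whenever }0<\sum_j|n_j|\le k-1 .
\end{equation}
We condition on such frequencies and on $x_0$. Rotations of the planes $E_j$ preserve $D$, $S$ and the law of the data. We may therefore assume that
\[
Y(\tau)=\sum_{j=1}^p\alpha_je^{-l_j\tau}\big(\cos(\omega a_j\tau)e_{2j-1}-\varsigma\sin(\omega a_j\tau)e_{2j}\big),\qquad l_j\in[\tfrac12,4],\quad\varsigma\in\{0,1\}.
\]
Let $A=\int_0^\infty Y(\tau)^{\otimes(k-1)}d\tau$. Then $b=b_\parallel\bar v+\Pi W[A]$, where $b_\parallel:=\|\Pi v\|\int_0^\infty\ip{Y}{v}^{k-1}d\tau$.

\emph{The size of $A$.} Consider an entry of $A$ whose indices lie in the planes $j_1,\dots,j_{k-1}$. Its modulus is at most $\alpha_{j_1}\cdots\alpha_{j_{k-1}}$. If some plane occurs an odd number of times, expand the sines and cosines into exponentials. By \eqref{eq:NR} all the resulting frequencies have modulus at least $\omega d^{-k}\ge d^k$, so the bound improves by a factor $d^{-k}$. In the remaining entries the planes can be matched in pairs. Hence
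\[
\|A\|^2\le C\Big(\sum_j\alpha_j^4\Big)^{(k-1)/2}+Cd^{-2k}\le Cp^{-(k-1)/2},\qquad\text{so}\qquad\frac{\|A\|}\lambda\le\frac{Cd^{-k/2}}{m_*}=o(d^{-(k-1)/2}).
\]

\emph{The signal.} Expanding the square and using \eqref{eq:NR} again gives
\[
\int_0^1\ip{Y}{v}^2d\tau\ge c\sum_j\alpha_j^2v_{2j-1}^2-Cd^{-k}.
\]
Write $v$ as a normalized Gaussian vector. Since $\sum_j\alpha_j^4\to0$, Chebyshev's inequality shows that $d\sum_j\alpha_j^2v_{2j-1}^2\to1$ in probability. As $k-1$ is even, Jensen's inequality gives $b_\parallel\ge cd^{-(k-1)/2}$ w.h.p.

\emph{The noise.} Let $\Pi'=I-\bar v\bar v^T$ and $A_0=(\Pi')^{\otimes(k-1)}A$, and put $b_0=\Pi'\Pi W[A_0]$. Given $v$, the vector $b_0$ depends only on the restriction of $G$ to $(\bar v^\perp)^{\otimes k}$. If $\Pi=P$, then $A_0=A$. If $\Pi=I$, then $\E vv^T=I/d$ gives $\E\|A-A_0\|^2\le(k-1)\|A\|^2/d$.

For a fixed tensor $A'$, the vector $W[A']$ is a centered Gaussian with covariance at most $\lambda^{-2}\|A'\|^2I$. Therefore $\|b_0\|\le2\sqrt d\,\|A\|/\lambda$ w.h.p. Moreover
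\[
b-b_\parallel\bar v-b_0=\Pi'\Pi W[A-A_0]+\ip{W[A]}{\bar v}\bar v
\]
has second moment at most $k\|A\|^2/\lambda^2$. We conclude that w.h.p.
\begin{equation}\label{eq:b}
\|b-b_\parallel\bar v-b_0\|=o(b_\parallel),\qquad b_\parallel\ge cd^{-(k-1)/2},\qquad\|b_0\|\le Cb_\parallel/m_* .
\end{equation}
Since $b_0\perp\bar v$, this proves the lemma. \qed

\subsection{Proof of Theorems~\ref{thm:U}, \ref{thm:N} and~\ref{thm:P}}

The three proofs rest on the following proposition. It says that an approximate gradient flow started in the direction of $b$ reaches $v$. Its proof is given in Section~\ref{sec:flow}.

\begin{proposition}\label{prop:flow}
In the setting of Lemma~\ref{lem:key}, the following holds w.h.p., simultaneously for all absolutely continuous paths $Z:[0,t']\to\Pi\R^d$. Write $Z^*(t)=\max_{s\le t}\|Z(s)\|$, and suppose that
\[
h^{-2}\le\|Z(0)\|\le\frac1d,\qquad
\Big\|\frac{Z(0)}{\|Z(0)\|}-\frac b{\|b\|}\Big\|\le\frac C{\sqrt d},\qquad
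\|\dot Z+\Pi\nabla F_0(Z)\|\le d^{-2k}(Z^*)^{k-1}.
\]
Then $\|Z\|\le4/3$ on $[0,t']$, and $\|Z(t)-v\|=o(1)$ uniformly for $t\ge d^k\|Z(0)\|^{-(k-2)}$.
\end{proposition}

\subsubsection{Completing the proof of Theorems~\ref{thm:U}, \ref{thm:N} and~\ref{thm:P}}

Let $\Theta$ be the full state, which is $(X,V)$, $X$ or $(X,w)$ in the three theorems. Let $\mathcal E$ be the corresponding energy $F+\|V\|^2/2$, $F$ or $\bar F$. Let $\dot\Theta=\mathfrak b(\Theta)$ be the continuous-time equation without noise. We write $\poly$ for a power of $d$ whose exponent depends only on $k,\ell,\ell_1$.

\emph{Step 1: removing the noise and the discretization.} An \emph{approximate solution} is an absolutely continuous path on an interval $[0,t']\subset[0,\Te]$ that has the prescribed initial state and satisfies $\|\dot\Theta-\mathfrak b(\Theta)\|\le\zeta$. We will prove the following claim for a small enough $\zeta=1/\poly$.

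\begin{quote}
W.h.p., every approximate solution satisfies $\|\Theta\|\le h^2/2$ at all times, and $\|X(t)-x_*\|\le d^{-\ell_1}/2$ for $t\ge\Tr$.
\end{quote}

The claim implies the theorems. Interpolate the algorithm in continuous time with the gradient frozen on each step, and write $\Theta(t)=\Theta(0)+\int_0^t\mathfrak b(\Theta)\,ds+\Xi(t)$. On the ball of radius $2h^2$, the drift is bounded and Lipschitz with constants $\poly$. By Doob's inequality, $\sup_{t\le\Te}\|B_t\|\le d\sqrt{\Te}$ w.h.p. Thus $\|\Xi\|\le\poly\cdot(\eta+\beta^{-1/2})$ until $\|\Theta\|$ reaches $h^2$. For large $\ell_2$, the path $\Theta-\Xi$ is an approximate solution up to that time, and $\|\Xi\|\le d^{-\ell_1}/2$. By the claim, $\|\Theta\|$ does not reach $h^2$ before $\Te$, and the theorems follow.

To prove the claim we use variation of constants, with $\nabla F_0(X)$ as a forcing term. The linear flows involved have norm at most $\poly$ up to time $\Te$. So the defect $\dot\Theta-\mathfrak b(\Theta)$ contributes at most $\poly\cdot\zeta$ to each formula. We take $\zeta$ so small that this is below $h^{-3k}d^{-3\ell_1}$, and omit these contributions. In Steps 2 and 3 we find a time $t_0\le\Tr/2$ such that $\|\Theta\|\le h^2/2$ up to $t_0$ and
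\begin{equation}\label{eq:goal}
\mathcal E(t_0)\le F(x_*)+o(1).
\end{equation}

\emph{Step 2: proof of \eqref{eq:goal} for Theorems~\ref{thm:U} and~\ref{thm:N}.} We use Lemma~\ref{lem:key} with $\Pi=P$ and $x_0=X_0$. The law of large numbers gives $p\sum_j\alpha_j^4\to2$. Set
\[
(\tau,\nu,\omega)=(\gamma t,\ \gamma^{-2},\ \sqrt h/\gamma)\ \text{ for ULD},\qquad
(\tau,\nu,\omega)=(ht,\ h^{-1},\ d^{2k})\ \text{ for NLD},
\]
and let $Y$ be the first or the second path in \eqref{eq:paths}, respectively. In both cases $1/h\le\nu\le d^{-10k}$. Put $\delta=\nu^{2k}$ and $\tau_1=2\log(1/\delta)$, and let $t_0$ be the time at which $\tau=1/\delta$. We regard $X$ as a function of $\tau$ and define $Z(\tau)=-\nu\int_0^\tau P\nabla F_0(X(s))\,ds$. We first show that, as long as $\|X\|\le3$,
\begin{equation}\label{eq:split}
\|X(\tau)-Y(\tau)-Z(\tau)\|\le\nu d^{3k}\int_0^\tau e^{-(\tau-s)}\|\nabla F_0(X(s))\|\,ds+\delta .
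\end{equation}

For NLD we have $PX=Z$ and $(I+J)H=h(D^2+\omega S)$. The linear flow on $E$ has norm at most $e^{-\tau}$, and $\|I+J\|\le1+d^{2k}$. This gives \eqref{eq:split}.

For ULD we have $PX(\tau)=Z(\tau)+\nu\int_0^\tau e^{-(\tau-s)}P\nabla F_0(X(s))\,ds$. In the plane $E_j$, put $\Omega_j=(ha_j^2-\gamma^2/4)^{1/2}$. The free motion and the Green function there are
\[
e^{-\gamma t/2}\Big(\cos\Omega_jt+\frac\gamma{2\Omega_j}\sin\Omega_jt\Big)\qquad\text{and}\qquad e^{-\gamma t/2}\,\frac{\sin\Omega_jt}{\Omega_j}.
\]
Since $|\Omega_jt-\omega a_j\tau|\le\tau/\omega$, we get $\|QX-Y\|\le C/\omega=o(\delta)$. This proves \eqref{eq:split}.

For $\tau\le\tau_1$, the bounds \eqref{eq:basic} and \eqref{eq:split} give $\|X-Y\|\le C\nu d^{3k}$, and in particular $\|X\|\le2$. Since $PY=0$, we have $P\nabla F_0(Y)=-PT[Y]$. Therefore
\[
\|Z(\tau_1)-\nu b\|\le C\nu^2d^{3k}\tau_1+C\nu\delta\le\nu d^{-5k}.
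\]
By Lemma~\ref{lem:key}, $\nu d^{-k}\le\|Z(\tau_1)\|\le C\nu$, and $Z(\tau_1)$ is an admissible initial point for Proposition~\ref{prop:flow}.

For $\tau\ge\tau_1$, let $X^*$ and $Z^*$ be the maxima of $\|X\|$ and $\|Z\|$ over $[\tau_1,\tau]$. Split the integral in \eqref{eq:split} at $\tau_1$ and use $\|Y(s)\|\le e^{-s/2}$. This gives
\[
\|X-Z\|\le2\delta+C\nu d^{3k}(\delta+\nu d^{3k}+X^*)\le Cd^{-3k}(Z^*+X^*).
\]
So $X^*$ and $Z^*$ agree within a factor $2$, and $\|X-Z\|\le Cd^{-3k}Z^*$. By \eqref{eq:basic} and $\mu\le(Z^*)^{k-2}$, the path $Z$ satisfies the hypotheses of Proposition~\ref{prop:flow} in the time variable $\nu(\tau-\tau_1)$. Hence $\|X\|\le2$, so $\|X\|$ does not reach $3$ before $t_0$. Since $\nu(1/\delta-\tau_1)\ge d^k(\nu d^{-k})^{-(k-2)}$, we also get $\|X(t_0)-v\|=o(1)$.

It remains to bound the quadratic part of the energy. For NLD, \eqref{eq:split} gives $\|QX(t_0)\|\le Cd^{3k}/h$, so $\ip X{HX}=o(1)$ at time $t_0$. For ULD, the linear flow multiplies $(\|V\|^2+\ip X{HX})^{1/2}$ by at most $Ce^{-\gamma t/2}$. Along our path this quantity is thus at most $C\sqrt h\,e^{-\gamma t/2}+C/\gamma$. This gives the bound on $\|\Theta\|$ and, with Lemma~\ref{lem:land}, proves \eqref{eq:goal}.

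\emph{Step 3: proof of \eqref{eq:goal} for Theorem~\ref{thm:P}.} Let $\tau=\gamma t$ and $\nu=\varrho^{-k}=d^{-10k}$, and define $\delta$, $\tau_1$ and $t_0$ as in Step 2. Put $\tilde X=X/\varrho$, $\tilde w=w/\varrho$ and $\Lambda=I+hS$. The equations become
\[
\frac{d\tilde X}{d\tau}=-\Gamma(\tilde X)+\tilde w,\qquad\frac{d\tilde w}{d\tau}=-\Gamma(\tilde X)-\Lambda\tilde w,
\]
where
\[
\Gamma(x)=\|x\|^{2k-2}x+\nu\big(\kappa\|x\|^{k-2}x-T[x]\big)+(\mu/\gamma)x .
\]
Let $\tilde Y(\tau)=-\Lambda^{-1}e^{-\tau\Lambda}\tilde w(0)$. Then $\tilde Y=ry$, where $r(\tau)=r(0)e^{-\tau}$ and $y(\tau)=e^{-h\tau S}x_0$ for a unit vector $x_0$. The singular values of $h\Lambda^{-1}$ lie in $[0.49,1]$. So w.h.p.\ $d/3\le r(0)\le2d$ and $\sum_j\alpha_j^4\le C/d$. We use Lemma~\ref{lem:key} with $\Pi=I$, $\omega=h$ and the third path in \eqref{eq:paths}.

Define $\tilde Z(\tau)=\tilde X(0)-\tilde Y(0)-\int_0^\tau\Gamma(\tilde X)\,ds$. As long as $\|\tilde X\|\le10d$ and $\tau\le1/\delta$, variation of constants gives
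\begin{equation}\label{eq:split2}
\|\tilde X-\tilde Y-\tilde Z\|=\Big\|\Lambda^{-1}\!\int_0^\tau(I-e^{-(\tau-s)\Lambda})\Gamma(\tilde X)\,ds\Big\|\le\frac{Cd^{2k}}{\delta h}\le\delta .
\end{equation}
Thus $\tilde Z$ solves
\begin{equation}\label{eq:slow}
\frac{d\tilde Z}{d\tau}=-\Gamma(\tilde Y+\tilde Z)+O(\nu^2d^{4k}).
\end{equation}

We now construct an explicit solution of \eqref{eq:slow}. Let $\bar\Sigma$ and $\bar A$ be the time averages of $yy^T$ and $y^{\otimes(k-1)}$. By \eqref{eq:NR}, $\bar\Sigma$ is block diagonal with blocks $\frac12\alpha_j^2I_2$. So $L:=I+(2k-2)\bar\Sigma$ satisfies $L\succeq I$ and $\|L-I\|\le C/\sqrt d$. Let $Z_1$ solve
\[
\frac{dZ_1}{d\tau}=-r^{2k-2}LZ_1+\nu r^{k-1}T[\bar A],\qquad Z_1(0)=0 .
\]
Then $\|Z_1\|\le C\nu d^{k-1}$. Taylor expansion at $\tilde Y$ gives $dZ_1/d\tau+\Gamma(\tilde Y+Z_1)=\psi+O(\nu^2d^{4k})$, where
\[
\psi=(r^{2k-1}+\nu\kappa r^{k-1})y+(2k-2)r^{2k-2}(yy^T-\bar\Sigma)Z_1-\nu r^{k-1}T[y^{\otimes(k-1)}-\bar A].
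\]
By \eqref{eq:NR}, applied entry by entry, the functions $y$, $yy^T-\bar\Sigma$ and $y^{\otimes(k-1)}-\bar A$ have primitives of norm at most $Cd^k/h$. Also $\|T\|\le Cd^{k/2}$ by Lemma~\ref{lem:norm}. Integration by parts therefore gives
\[
\Big\|\int_0^\tau\psi\,ds\Big\|\le\frac{d^{4k}}h\le\delta,\qquad\|T[\bar A]-(k-1)b\|\le\delta .
\]
Hence $Z_2:=Z_1-\int_0^\tau\psi\,ds$ also solves \eqref{eq:slow}.

Next we compare the two solutions. For all $x,x'$,
\[
\big\langle\|x\|^{2k-2}x-\|x'\|^{2k-2}x',\,x-x'\big\rangle\ge\tfrac12\|x'\|^{2k-2}\|x-x'\|^2 .
\]
The other terms of $\Gamma$ are $d^{-k}$-Lipschitz on the ball of radius $11d$. Therefore
\[
\frac d{d\tau}\|\tilde Z-Z_2\|\le-\Big(\tfrac12\|\tilde Y+Z_2\|^{2k-2}-d^{-k}\Big)\|\tilde Z-Z_2\|+C\nu^2d^{4k}.
\]
Initially $\|\tilde Z-Z_2\|\le3d$, so $\|\tilde X\|\le9d$ up to time $\tau_1$. For $\tau\le1$ we have $\|\tilde Y+Z_2\|\ge d/10$, so the initial difference is multiplied by at most $e^{-d}$. This is where the initial position is forgotten. It follows that $\|\tilde Z(\tau_1)-Z_1(\tau_1)\|\le\nu d^{-5k}$.

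Substituting $z=r^{k-1}$ in the solution formula for $Z_1$, and writing $z_1=r(\tau_1)^{k-1}\le\delta$, we obtain
\[
Z_1(\tau_1)=\frac\nu{k-1}\int_{z_1}^{r(0)^{k-1}}\exp\Big(-\frac{z^2-z_1^2}{2k-2}L\Big)dz\;T[\bar A]
=\nu\sqrt{\frac{\pi(k-1)}2}\;L^{-1/2}b+O(\nu\delta).
\]
So $Z:=\varrho\tilde Z$ satisfies $\nu d^{-k}\le\|Z(\tau_1)\|\le C\varrho\nu$, and $Z(\tau_1)$ is an admissible initial point for Proposition~\ref{prop:flow}.

After $\tau_1$ we have $dZ/dt=-\nabla F_0(X)$, and $\|X-Z\|\le2\varrho\delta$ by \eqref{eq:split2}. Since $\varrho\delta=o(d^{-2k}(\nu d^{-k})^{k-1})$, the proposition applies until $\|X\|$ reaches $3$. It gives $\|X\|\le2$ up to time $t_0$. As $(1/\delta-\tau_1)/\gamma\ge d^k(\nu d^{-k})^{-(k-2)}$, it also gives $\|X(t_0)-v\|=o(1)$. Finally,
\[
\|w(t)\|\le e^{-\gamma t}\|w_0\|+\int_0^te^{-\gamma(t-s)}\|\nabla F_0(X)\|\,ds .
\]
This is at most $h^2/4$ up to $t_0$, and at most $C/\gamma$ at $t_0$. So \eqref{eq:goal} holds.

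\emph{Step 4: local convergence.} The noiseless flow does not increase the energy. By \eqref{eq:goal} and Lemma~\ref{lem:land}, after $t_0$ the path $X$ stays in $B(v,r_0)$ and $\|\Theta\|\le3$. Write $F_*=F(x_*)$. On this ball, strong convexity gives
\[
\tfrac14\|x-x_*\|^2\le F(x)-F_*\le\min\Big\{\|\nabla F(x)\|^2,\ \ip{x-x_*}{\nabla F(x)}-\tfrac14\|x-x_*\|^2\Big\}.
\]
For the two versions of NLD, $\dot{\mathcal E}=-\|\nabla\mathcal E\|^2\le-(\mathcal E-F_*)$. For ULD, let
\[
\mathcal L=\mathcal E-F_*+\frac1{4\gamma}\ip{X-x_*}V,
\]
which agrees with $\mathcal E-F_*$ within a factor $2$. Using $\gamma|\ip{X-x_*}V|\le\frac14\|X-x_*\|^2+\gamma^2\|V\|^2$, we find
\[
\dot{\mathcal L}\le-\frac\gamma2\|V\|^2-\frac{F(X)-F_*}{4\gamma}\le-\frac{\mathcal L}{8\gamma}.
\]
In every case $\|X(t)-x_*\|^2\le Ce^{-(t-t_0)/h}+\poly\cdot\zeta$. This proves the claim of Step 1, and with it the three theorems. \qed

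\subsubsection{Proof of Proposition~\ref{prop:flow}}\label{sec:flow}

We argue on the maximal initial interval on which $\|Z\|\ge Z^*/8$. We will see that $\|Z\|\ge Z^*/5$ there, so this interval is all of $[0,t']$. Put
\[
r=\|Z\|,\qquad u=Z/r,\qquad m=\ip u{\bar v},\qquad\Psi(u)=\Pi W[u]-\ip{W[u]}uu ,
\]
and $c_v=\|\Pi v\|^k=1-o(1)$. On the unit ball, $\Psi$ is bounded by $C\sigma$ and is $C\sigma$-Lipschitz. Change time by $ds=r^{k-2}dt$. Since $\mu\le d^{-2k}r^{k-2}$, we get
\begin{align}
\frac{du}{ds}&=c_vm^{k-1}(\bar v-mu)+\Psi(u)+O(d^{-2k}),\label{eq:u}\\
\frac{d\log r}{ds}&=c_vm^k-r^k+O(\kappa+\sigma+d^{-2k}).\label{eq:r}
\end{align}
Let $m_0=b_\parallel/\|b\|$. By \eqref{eq:b} and $m_*\sqrt d\to\infty$, we have $m_0\ge cm_*$ and $m(0)=(1+o(1))m_0$. Fix $s_*=Cm_*^{-(k-2)}$ with $C$ so large that $s_*\ge2^km_0^{-(k-2)}$. Then $(\kappa+\sigma)s_*=o(1)$ and $s_*\le Cd^{(k-2)/2}$.

\emph{Reaching correlation $1/2$.} Suppose that $m(0)<1/2$. The bound $\|\Psi\|\le C\sigma$ is too weak in the direction $\bar v$, so we compare $u$ with a flow that does not see this direction. Let $z(s)$ solve
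\[
\frac{dz}{ds}=\Psi(z)-\ip{W[z]}{\bar v}\bar v,\qquad z(0)=b_0/\|b_0\| .
\]
It stays on the unit sphere of $\Pi\R^d\cap\bar v^\perp$. Given $v$ and the path $Y$, it depends only on the restriction of $G$ to $(\bar v^\perp)^{\otimes k}$. Conditionally on all of these, $\ip{W[z(s)]}{\bar v}$ is a centered Gaussian with variance at most $\lambda^{-2}$. Since $s_*/\lambda=\sigma s_*/\sqrt d=o(m_*)$, Markov's inequality gives, w.h.p.,
\[
\int_0^{s_*}|\ip{W[z(s)]}{\bar v}|\,ds=o(m_*).
\]
This event does not involve the path $Z$.

Let $\phi(s)=m_0+\int_0^sm^{k-1}$, which is nondecreasing because $k-1$ is even. By \eqref{eq:b}, $\|u(0)-z(0)\|\le3m_0$. Gronwall's inequality and \eqref{eq:u} give $\|u-z\|\le8\phi$ for $s\le s_*$. Consequently
\[
\frac{dm}{ds}=c_vm^{k-1}(1-m^2)+\ip{W[z]}{\bar v}+O(\sigma\phi+d^{-2k}).
\]
As long as $|m|\le1/2$ and $s\le s_*$, integration gives
\[
m(s)\ge m_0+\tfrac23(\phi(s)-m_0)-o(1)\phi(s)\ge\tfrac12\phi(s).
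\]
Thus $m>0$, $\phi\le1$ and $\phi'\ge(\phi/2)^{k-1}$. A solution of this differential inequality blows up by time $2^{k-1}m_0^{-(k-2)}<s_*$. So $m$ reaches $1/2$ before $s_*$, unless the path ends first.

During this phase $0\le\int m^k\,ds\le1$, so \eqref{eq:r} gives $r\le C/d$ and $\int r^k\,ds=o(1)$. Using \eqref{eq:r} again, $\log r$ decreases by at most $o(1)$ on any subinterval. Hence $r\ge(1-o(1))Z^*$.

\emph{Convergence.} Once $m\ge1/2$, the equations read
\[
\frac{dm}{ds}=m^{k-1}(1-m^2)+o(1),\qquad\frac{d\log r}{ds}=m^k-r^k+o(1),
\]
with uniform error terms. So $m$ stays at least $1/2$. The function $\log r$ increases at a rate at least $c$ when $r\le1/3$, and it decreases when $r\ge4/3$. Hence $r\le4/3$ and $r\ge Z^*/5$.

Recall that $r\ge h^{-2}/8$. For every fixed $\iota>0$, the same equations give $m\ge1-\iota$ and $|r-1|\le\iota$ for all $s\ge s_*+O(\log d)$. If $t\ge d^k\|Z(0)\|^{-(k-2)}$, then $s\ge cd^k$, which exceeds this time. Since $\|\bar v-v\|=o(1)$, the proposition follows. \qed

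\section{Proof of Theorem~\ref{thm:LD}}

We condition on $H$, $X_0$ and the schedule. We may assume $\varepsilon\le1$. If $H=0$, we set $Q=0$ and $P=I$ in this section. Define
\[
N=\lfloor e^{d^\chi}\rfloor,\quad\theta=2d^{(\chi-1)/2},\quad\rho=\mu^{1/(k-2)},\quad\varpi=\frac\varepsilon{60k\ell},\quad s_n^2=\frac{2\eta_n}{\beta_n},\quad t_n=\sum_{j<n}\eta_j .
\]
Let $f(x)=g(\|x\|)x-W[x]$, which is $\nabla F_0$ with the signal removed. On the event of Lemma~\ref{lem:norm}, the assumption $\kappa\ge K\sigma$ gives
\begin{equation}\label{eq:dom}
\|W[x]\|\le\frac CKg(\|x\|)\|x\|,\qquad\nabla f(x)\succeq\Big(1-\frac CK\Big)g(\|x\|)I .
\end{equation}
We take $K=C'/\varpi$, where $C'$ is large compared with the other constants that depend only on $k$. On the ball of radius $5R$, the quantities $g$, $\|\nabla W[x]\|$, $\|\nabla f\|$ and $\|\nabla^2F_0\|$ are at most $M:=CR^{2k-2}$. We choose $c_1$ so that $\eta_n(M+\|H\|)\le1/4$.

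We compare LD with the chain that has the same Gaussian noise but no signal:
\[
U_{n+1}=\hat U_n+s_n\xi_n,\qquad\hat U_n:=U_n-\eta_n(f(U_n)+HU_n),\qquad U_0=X_0 .
\]
This chain is independent of $v$. Put
\[
\Delta_n=X_n-U_n,\quad g_n=g(\|U_n\|),\quad r_n=(\|PU_n\|^2+\rho^2)^{1/2},\quad\pi_{j,n}=\prod_{i=j}^{n-1}(1-\eta_ig_i).
\]
Heating and cooling change the scale $r_n$ by polynomial factors, so we must control the ratio $\|\Delta_n\|/r_n$. The stiff coordinates relax during an initial layer, which is treated separately. If $H=0$, let $n_1=0$. Otherwise let $n_1$ be the first $n$ such that $t_n\ge h^{-1/2}$ or $n=N$.

\begin{proposition}\label{prop:null}
With probability at least $1-\exp(-d^{c_2})$, the event of Lemma~\ref{lem:norm} occurs and the following statements hold.
\begin{itemize}
\item[(a)] $\|U_n\|\le4R$ and $|\ip v{U_n}|\le\theta\|U_n\|$ for all $n\le N$.
\item[(b)] $\|\Delta_n\|\le\theta d^{-\varepsilon/2}r_n$ for all $n\le n_1$.
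\item[(c)] If $n_1<N$, then $\|U_n\|\le Cr_n$ and $r_j\le2\pi_{j,n}^{-1-2\varpi}r_n$ for all $n_1\le j\le n\le N$.
\end{itemize}
\end{proposition}

\subsection{Completing the proof of Theorem~\ref{thm:LD}}

We show by induction that $\|\Delta_n\|\le\theta r_n$ for all $n\le N$. For $n\le n_1$ this is (b). Suppose that it holds at some $j$ with $n_1\le j<N$. We have
\[
\Delta_{j+1}=(I-\eta_j\mathbf H_j)\Delta_j+\eta_j\ip v{X_j}^{k-1}v,\qquad\mathbf H_j=H+\int_0^1\nabla f(U_j+t\Delta_j)\,dt .
\]
Since $r_j\le\|U_j\|+\rho$ and $\rho^{k-2}=\mu\le1$, we have $\kappa r_j^{k-2}\le Cg_j$. For the same reason, $|g(\|x\|)-g_j|\le C\theta g_j$ on the segment from $U_j$ to $X_j$. By \eqref{eq:dom}, the symmetric matrix $\mathbf H_j$ lies between $(1-\varpi)g_jI$ and $I/(4\eta_j)$. Hence
\[
\|I-\eta_j\mathbf H_j\|\le1-(1-\varpi)\eta_jg_j\le(1-\eta_jg_j)^{1-2\varpi}.
\]
By (a) and (c), $|\ip v{X_j}|\le C\theta r_j$. The assumption on $\kappa$ gives $\theta^{k-2}\le C\kappa d^{-\varepsilon}$, so $|\ip v{X_j}|^{k-1}\le C\theta d^{-\varepsilon}g_jr_j$. If the induction hypothesis holds for all $j<n$, iterating and using $\pi_{j+1,n}\le\frac43\pi_{j,n}$ gives
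\[
\|\Delta_n\|\le\pi_{n_1,n}^{1-2\varpi}\|\Delta_{n_1}\|+C\theta d^{-\varepsilon}\sum_{j=n_1}^{n-1}\eta_jg_j\,\pi_{j,n}^{1-2\varpi}r_j .
\]

We have two bounds on $r_j/r_n$: the one in (c), and $r_j/r_n\le5R/\rho\le h^{3k}$. Their geometric mean with weights $1-5\varpi$ and $5\varpi$ yields
\[
\pi_{j,n}^{1-2\varpi}\,\frac{r_j}{r_n}\le2h^{15k\varpi}\pi_{j,n}^\varpi=2d^{\varepsilon/4}\pi_{j,n}^\varpi .
\]
Moreover $\varpi\eta_jg_j\pi_{j,n}^\varpi\le\pi_{j+1,n}^\varpi-\pi_{j,n}^\varpi$, so $\sum_j\eta_jg_j\pi_{j,n}^\varpi\le1/\varpi$. Together with (b),
\[
\frac{\|\Delta_n\|}{r_n}\le C\theta d^{\varepsilon/4}\Big(d^{-\varepsilon/2}+\frac{d^{-\varepsilon}}\varpi\Big)\le\theta .
\]
This closes the induction. Finally, by (a),
\[
|\ip v{X_n}|\le2\theta(\|U_n\|+\rho)\le3\theta(\|X_n\|+\rho),
\]
which is the assertion of the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:null}}

Let $q=\lfloor d/10\rfloor$. Since $\chi<1$, we can afford a union bound over $O(N)$ events of probability $e^{-cd}$. In parts (a) and (c) we condition on a tensor $G$ in the event of Lemma~\ref{lem:norm}.

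\emph{Part (a).} If $\|U_n\|\le4R$, then \eqref{eq:dom} gives $\|\hat U_n\|\le(1-\eta_ng_n/2)\|U_n\|$. Since $g_n\ge1$ when $\|U_n\|\ge1$, it follows that $\|\hat U_n\|^2\le(1-\eta_n/2)\|U_n\|^2+\eta_n/2$. Let $u_n$ be the $L^q$ norm of $\|U_n\|^2\mathbf 1\{\max_{j<n}\|U_j\|\le4R\}$. Lemma~\ref{lem:mom} and $s_n^2\le2\eta_nR^2/d$ give
\[
u_{n+1}\le(1-\eta_n/2)u_n+3\eta_nR^2,\qquad\text{so}\qquad u_n\le6R^2 .
\]
The probability that the chain first leaves the ball of radius $4R$ at step $n$ is thus at most $(6/16)^q$. Since $U_n$ is independent of $v$, the second inequality in (a) fails at step $n$ with probability at most $2e^{-d\theta^2/2}=2e^{-2d^\chi}$. Summing over $n\le N$ proves (a).

\emph{Part (b).} There is nothing to prove if $H=0$, so let $hQ\preceq H\preceq4hQ$. Throughout this part $n\le n_1$, so that $t_n\le2h^{-1/2}$. The bound on $R$ gives
\begin{equation}\label{eq:short}
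Mt_n(dR)^k\le d^{-k}.
\end{equation}
Define
\begin{gather*}
L_{j,n}=\prod_{i=j}^{n-1}(I-\eta_iH),\qquad y_n=L_{0,n}QX_0,\qquad\Xi_n=\sum_{j<n}s_jL_{j+1,n}\xi_j,\qquad\Sigma_n=\sum_{j<n}s_j^2,\\
\mathcal I_n=\|y_0\|^{k-1}\min\{t_n,1/h\},\qquad\mathcal B_n=\rho+\|PX_0\|+\sqrt{d\Sigma_n}+\sigma\mathcal I_n .
\end{gather*}
The sequence $\mathcal B_n$ is deterministic and nondecreasing. We first show that $r_n\ge c\mathcal B_n$.

With probability at least $1-e^{-d/2}$, we have $\|\Xi_n\|\le2\sqrt{d\Sigma_n}$. From $\|y_{j+1}\|\le(1-h\eta_j)\|y_j\|$ we get $\sum_j\eta_j\|y_j\|\le\|y_0\|/h$ and $\sum_{j<n}\eta_j\|y_j\|^{k-1}\le\mathcal I_n$. Therefore $\sum_{j<n}\eta_j\|f(y_j)\|\le\rho+CR^k\mathcal I_n$. Now use the identity
\[
U_n=y_n+PX_0+\Xi_n-\sum_{j<n}\eta_jL_{j+1,n}f(U_j).
\]
Since $f$ is $M$-Lipschitz, $Mt_n\le1/2$ and $d^{-(k-2)/2}\le\sigma\le1$, it yields
\begin{equation}\label{eq:Uy}
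\max_{j\le n}\|U_j-y_j\|\le CR^k\mathcal B_n/\sigma\le(dR)^k\mathcal B_n .
\end{equation}
Substituting this back and using \eqref{eq:short}, we obtain
\begin{equation}\label{eq:layer}
U_n=y_n+PX_0+\Xi_n-\sum_{j<n}\eta_jL_{j+1,n}f(y_j)+O(d^{-k}\mathcal B_n).
\end{equation}
In particular, with $A_n=\sum_{j<n}\eta_jy_j^{\otimes(k-1)}$,
\[
PU_n=PX_0+P\Xi_n+PW[A_n]+O(d^{-k}\mathcal B_n).
\]

Here reversibility enters. The path $y_j$ does not oscillate, since $\ip{y_j}{y_0}\ge e^{-8ht_j}\|y_0\|^2$. Testing $A_n$ against $y_0^{\otimes(k-1)}$ therefore gives $\|A_n\|\ge c\,\mathcal I_n$, so the cancellation of Lemma~\ref{lem:key} does not occur. Because $A_n\in E^{\otimes(k-1)}$, the vector $P\Xi_n+PW[A_n]$ is a centered Gaussian with covariance $(\Sigma_n+\|A_n\|^2/(k\lambda^2))P$. By the second bound in Lemma~\ref{lem:mom} and Markov's inequality, outside an event of probability $4^{-q}$,
\[
\|PX_0+P\Xi_n+PW[A_n]\|^2+\rho^2\ge c\mathcal B_n^2 .
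\]
This proves $r_n\ge c\mathcal B_n$.

Next we bound $\Delta_n$. We have
\[
\Delta_{n+1}=(I-\eta_nH)\Delta_n-\eta_n\big(\nabla F_0(X_n)-\nabla F_0(U_n)\big)+\eta_n\ip v{U_n}^{k-1}v .
\]
If (b) holds before step $n$, the earlier iterates lie in the ball of radius $5R$. Then \eqref{eq:short} and \eqref{eq:Uy} give
\[
\|\Delta_n\|\le2\sum_{j<n}\eta_j|\ip v{U_j}|^{k-1}\le2\sum_{j<n}\eta_j|\ip v{y_j}|^{k-1}+Cd^{-k}\mathcal B_n .
\]
The deterministic path $(y_j)$ has length at most $4\|y_0\|$. So it has a $(\|y_0\|/\sqrt d)$-net with at most $4\sqrt d+1$ points. Put $\theta_0=d^{-1/2+\varepsilon/(4k)}$. Outside an event of probability $C\sqrt d\exp(-d^{\varepsilon/(2k)}/8)$, we get
\[
|\ip v{y_j}|\le\min\{\theta_0,e^{-ht_j}\}\|y_0\|\qquad\text{for all }j.
\]
The last sum is then at most $C\theta_0^{k-1}\mathcal I_n\log d$. Finally, $\mathcal I_n\le\mathcal B_n/\sigma\le d^{(k-2)/2-\varepsilon}\mathcal B_n$ by the assumption on $\lambda$. Hence
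\[
\|\Delta_n\|\le Cd^{-1/2-3\varepsilon/4}(\log d)\,\mathcal B_n\le\theta d^{-\varepsilon/2}r_n ,
\]
and (b) follows by induction.

\emph{Part (c).} Let $\psi_n=\|QU_n\|/r_n$, which is zero if $H=0$. Suppose that $H\ne0$ and $n_1<N$, so that $t_{n_1}\ge h^{-1/2}$. Project \eqref{eq:layer} on $E$ at $n=n_1$. The term $y_{n_1}$ and the sum together have norm at most $Re^{-ht_{n_1}}(1+2Mt_{n_1})\le\rho$. Hence $\|QU_{n_1}\|\le4\mathcal B_{n_1}$, and $\psi_{n_1}\le C_1$ for a constant $C_1\ge1$ depending only on $k$.

Stop the chain at the first $n\ge n_1$ with $\psi_n>2C_1$ or $\|U_n\|>4R$. Before that time, let $\bar\psi=\max\{\psi_n,1\}$ and $\hat r_n=(\|P\hat U_n\|^2+\rho^2)^{1/2}$. Then
\begin{equation}\label{eq:drift}
\|Q\hat U_n\|\le(1-\eta_ng_n-\eta_nh)\bar\psi r_n+\eta_n\|W[U_n]\|,\qquad
\hat r_n\ge(1-\eta_ng_n)r_n-\eta_n\|W[U_n]\| .
\end{equation}
Since $\|W[U_n]\|\le2M\bar\psi r_n$ and $h\ge2M(1+2C_1)$, it follows that $\|Q\hat U_n\|\le\bar\psi\hat r_n$. The vectors $P\xi_n$ and $Q\xi_n$ are independent, and $2p+2q\le d/2\le d-2p-2q-2$. So Lemma~\ref{lem:mom} gives
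\[
\E\big[\psi_{n+1}^{2q}\mid U_0,\dots,U_n\big]\le\bigg(\frac{\|Q\hat U_n\|^2+ds_n^2/2}{\hat r_n^2+ds_n^2/2}\bigg)^q\le\bar\psi^{2q}\le\psi_n^{2q}+1 .
\]
Given $\psi_{n_1}\le C_1$, the stopped process thus exceeds $2C_1$ by time $N$ with probability at most $(N+1)4^{-q}$. Together with (a), this proves $\|U_n\|\le(1+2C_1)r_n$.

For either choice of $H$, before the stopping time, \eqref{eq:dom} and the second bound in \eqref{eq:drift} give
\[
\hat r_n\ge\big(1-(1+\varpi)\eta_ng_n\big)r_n\ge(1-\eta_ng_n)^{1+2\varpi}r_n .
\]
By Lemma~\ref{lem:mom}, for each $j$ the stopped process $n\mapsto(\pi_{j,n}^{1+2\varpi}r_j/r_n)^{2q}$ is a nonnegative supermartingale started at $1$. It ever exceeds $4^q$ with probability at most $4^{-q}$. A union bound over $j\le N$ completes the proof. \qed

\section{Supporting technical lemmas}

Both lemmas are standard. We include their short proofs.

\begin{lemma}\label{lem:norm}
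With probability at least $1-e^{-d}$, we have $|\ip W{x_1\otimes\cdots\otimes x_k}|\le C\sigma$ for all unit vectors $x_1,\dots,x_k$. In particular, $\|W[x]\|\le C\sigma\|x\|^{k-1}$ and $\|\nabla W[x]\|\le C\sigma\|x\|^{k-2}$ for all $x$.
\end{lemma}

\begin{proof}
The unit sphere has a $1/(2k)$-net with at most $(1+4k)^d$ points. By multilinearity, the supremum over unit vectors is at most twice the maximum over $k$-tuples from the net. For each tuple the inner product has law $\mathcal N(0,\lambda^{-2})$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\xi$ be a standard Gaussian vector in $\R^n$, let $x\in\R^n$, $s\ge0$ and $\rho>0$, and let $q\ge1$ be an integer. Then
\[
\E\|x+s\xi\|^{2q}\le\big(\|x\|^2+(n+2q)s^2\big)^q .
\]
If $n\ge2q+2$, then also
\[
\E\big(\|x+s\xi\|^2+\rho^2\big)^{-q}\le\big(\|x\|^2+\rho^2+(n-2q-2)s^2\big)^{-q}.
\]
\end{lemma}

\begin{proof}
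Let $\phi(t)=\E\|x+B_t\|^{2q}$. It\^o's formula and Jensen's inequality give $\phi'\le q(n+2q-2)\phi^{1-1/q}$, that is, $(\phi^{1/q})'\le n+2q-2$. For $\phi(t)=\E(\|x+B_t\|^2+\rho^2)^{-q}$, the same argument gives
\[
\phi'\le-q(n-2q-2)\,\E\big(\|x+B_t\|^2+\rho^2\big)^{-q-1}\le-q(n-2q-2)\phi^{1+1/q},
\]
that is, $(\phi^{-1/q})'\ge n-2q-2$. Integrate both inequalities up to $t=s^2$.
\end{proof}

\end{document}
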